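# Attainable poles of Petrov–Galerkin operator inference with application to stability-guaranteeing inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator inference can return an unstable reduced model even from exact data of a stable linear system. A Petrov–Galerkin projection based on the Hamiltonian was recently observed to make this less frequent. We determine, up to closure, which poles the method can produce. For a fixed training input and completely recorded trajectories, either every pole configuration is attainable, or the attainable ones are described by majorization inequalities that depend on the input alone. Stability is guaranteed for all systems and bases if and only if the autocorrelation of the input is a matrix exponential. If the input spectrum has full rank, the worst-case sum of the unstable poles equals its Itakura–Saito distance from the spectra of such inputs. The Hamiltonian test basis does not improve this worst case for the usual POD trial basis. It does help if the POD also uses the energy inner product. For single-input systems, the attainable characteristic polynomials are then exactly those with nonnegative coefficients.

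**Keywords:** LTI systems, port-Hamiltonian systems, operator inference, stability, input design

## 1. Introduction

Operator inference (OpInf) [14] builds a reduced-order model by projecting trajectories of a full-order model (FOM) and fitting reduced operators by least squares. The fit is cheap and needs no access to the operators of the FOM. However, it absorbs the effect of the discarded states into the reduced system matrix, and this can destroy stability.

Recently, Rettberg, Nicodemus, Sharma, Kramer, Fehr, and Unger [16] extended OpInf to distinct trial and test bases $V$ and $W$. For a port-Hamiltonian (pH) system with energy $\frac12x^\top Qx$, they compute $V$ by proper orthogonal decomposition (POD) and set $W=QV$. With this choice, intrusive projection preserves stability [22]. The inferred models, trained on frequency sweeps, were stable much more often than their Galerkin counterparts, but some had poles far inside the right half-plane.

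This raises the question studied here: *which poles can Petrov–Galerkin OpInf produce from a stable system, and what restricts them?*

### 1.1. Contributions

The first group of results concerns the training input and allows arbitrary bases.

1. *Attainable poles.* An input with $m$ channels either permits every pole configuration, or it determines numbers $\nu_1\ge\dots\ge\nu_m\ge0$ such that a configuration is attainable exactly when its real parts are weakly majorized by $(\nu_1,\dots,\nu_m,0,\dots)$; see Theorem 3.4.
2. *Stability-guaranteeing inputs.* All inferred models are stable if and only if the input has exponential autocorrelation; see Corollary 3.5. This guarantee requires neither $Q$ nor a constraint in the regression.
3. *A formula for the worst case.* For inputs with full-rank spectrum, which include all scalar inputs, the supremum of the sum of the unstable poles is an Itakura–Saito distance; see Theorem 3.7.

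The second group concerns the test basis $W=QV$.

1. *Euclidean POD.* The method of [16] has the same attainable poles as Galerkin OpInf and as OpInf with arbitrary bases; see Proposition 3.8.
2. *Energy POD.* If the POD is computed in the inner product given by $Q$, then for every scalar input and every record length the inferred characteristic polynomial has nonnegative coefficients. Up to closure, there is no other restriction; see Theorems 3.9 and 3.11.

### 1.2. Literature Review and State of the Art

#### 1.2.1. Stability in Operator Inference

Existing guarantees modify the method. They constrain the regression [20], parametrize stable matrices [4, 7], or resample the FOM so that the intrusive operators are recovered [13]. The recent combination of OpInf with balancing projections [12] also uses a stable parametrization when stability is needed. For input-output dynamic mode decomposition, Benner, Himpe, and Mitchell [1] observed numerically that stability depends on the excitation. The benefit of an energy inner product for *intrusive* POD models is well known [19].

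#### 1.2.2. Stability of Least-Squares Models

The closest theorems come from discrete-time equation-error identification. Least-squares models of insufficient order are stable for white input but can be unstable in general [11, 21]. Stability persists for autoregressive inputs of sufficiently low order [15, 9]. A Markov assumption on the input also appears in the stable subspace estimator of Rong and Solo [17].

The sufficiency part of Corollary 3.5 is a continuous-time, state-space counterpart of these results. To our knowledge, its converse, the attainable set for a general input, the worst-case formula, and the results for energy POD are new. Table 1 summarizes the comparison.

*Table 1. Results on the poles of unconstrained least-squares models.*

| reference | model | input | result |
|---|---|---|---|
| [9, 11, 15, 21] | equation error, discrete time | white or autoregressive | sufficient conditions for stability |
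| [16] | OpInf, POD, $W=QV$ | sweeps | numerical evidence |
| Theorem 3.4, Proposition 3.8 | OpInf, arbitrary or POD bases | any fixed input | all attainable poles |
| Theorems 3.9, 3.11 | OpInf, energy POD, $W=QV$ | ranging over scalar inputs | all attainable poles |

### 1.3. Organization of the Manuscript

Section 2 fixes the setting. Section 3.1 treats the role of the input and Section 3.2 that of the Hamiltonian. Section 4 contains examples in closed form, and Section 5 concludes.

### 1.4. Notation

The data consist of $q\ge1$ trajectories on $(0,T)$, where $0<T\le\infty$. We put $\mathcal L=L^2((0,T);\mathbb R^{1\times q})$, with one column per trajectory. For $f\in\mathcal L^k$ and $g\in\mathcal L^l$, let
$$\langle f,g\rangle=\int_0^Tfg^\top dt\in\mathbb R^{k\times l},\qquad \|f\|^2=\operatorname{tr}\langle f,f\rangle .$$
We write $\hat f$ for the Laplace transform, $H^1$ for the Sobolev space, and $\mathcal H_2$ for the Hardy space of the right half-plane. Further, $|\cdot|$ is the Euclidean norm, $e_i$ is the $i$th unit vector, $M^\dagger$ is the pseudoinverse, and $\operatorname{sym}M=\frac12(M+M^\top)$.

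## 2. Preliminaries

A FOM is a real system of arbitrary order $n$,
$$\dot x=Ax+Bu,\qquad x(0)=0,\qquad y=Cx+Du, \tag{1}$$
with a Hurwitz matrix $A$. The input $u\in\mathcal L^m$ has linearly independent components. Replacing $(B,u)$ by $(BM^{-1},Mu)$ changes neither $x$ nor the inferred poles, so we assume
$$\langle u,u\rangle=I_m .$$

### 2.1. Stability and Port-Hamiltonian Systems

A matrix $M$ is *stable* if its eigenvalues lie in the closed left half-plane and those on the imaginary axis are semisimple. This holds if $\operatorname{sym}(MP)\preceq0$ or $\operatorname{sym}(PM)\preceq0$ for some $P\succ0$.

A pH system has $A=(J-R)Q$ with $J=-J^\top$, $R\succeq0$, and $Q\succ0$. Hence
$$A^\top Q+QA\preceq0. \tag{2}$$
Conversely, if $Q\succ0$ satisfies (2), then (1) with the output $y=B^\top Qx$ is a pH system.

### 2.2. Petrov–Galerkin Operator Inference

Let $V,W\in\mathbb R^{n\times r}$ with $W^\top V$ nonsingular, and let $\xi=(W^\top V)^{-1}W^\top x$ be the reduced data. After multiplication by $(W^\top V)^{-1}$, the operators inferred in [16] for the state equation are the minimizers of
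$$\min_{\tilde A,\tilde B}\ \|\dot\xi-\tilde A\xi-\tilde Bu\| ,$$
where we have replaced sums over snapshots by integrals. The output equation is fitted separately. Define
$$G=\langle\xi,u\rangle,\quad L=\langle\dot\xi,u\rangle,\quad \Omega=\langle\dot\xi,\xi\rangle,\quad \eta=\xi-Gu,\quad P=\langle\eta,\eta\rangle .$$
Whenever we speak of an inferred model, we assume the usual full-rank condition, which reads $P\succ0$. Since $\langle\eta,u\rangle=0$, the solution is
$$\tilde A=(\Omega-LG^\top)P^{-1},\qquad \tilde B=L-\tilde AG. \tag{3}$$

The eigenvalues of $\tilde A$ are the *inferred poles*. Replacing $\xi$ by $M\xi$, with $M$ invertible, replaces $\tilde A$ by $M\tilde AM^{-1}$. The poles therefore depend on the bases only through the range of $W$.

A *POD basis* consists of eigenvectors for the $r$ largest eigenvalues of $\langle x,x\rangle$. An *energy POD basis* is defined in the same way with $\langle x,x\rangle Q$. In both cases we require the retained eigenvalues to be strictly larger than the discarded ones.

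### 2.3. Majorization

For $\alpha,\nu\in\mathbb R^r$, write $\alpha\prec_w\nu$ if, for every $k\le r$, the sum of the $k$ largest entries of $\alpha$ is at most the corresponding sum for $\nu$. We use two classical facts [10, Chs. 5 and 9].

**(M1)** The real parts of the eigenvalues of $M\in\mathbb R^{r\times r}$ are weakly majorized by the eigenvalues of $\operatorname{sym}M$.

**(M2)** If $\alpha\prec_w\nu$, there is a real orthogonal $O$ such that the diagonal of $O\operatorname{diag}(\nu)O^\top$ is entrywise at least $\alpha$.

The first is due to Ky Fan. The second follows from Horn's theorem on diagonals of symmetric matrices, since $\alpha$ can be increased entrywise to a vector majorized by $\nu$.

## 3. Methodology

A *pole configuration* is a tuple $\lambda\in\mathbb C^r$ that is closed under conjugation, counting multiplicities. We list it by decreasing real part, with conjugate pairs adjacent.

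### 3.1. Attainable Poles for a Given Input

In this subsection $T=\infty$, so the record includes the decay of the response. The input $u$ is fixed. We call a configuration *attainable* if it is a limit of spectra of inferred matrices $\tilde A$, where the FOM and the bases may vary.

Let $\mathcal D\subset\mathcal L$ be the set of all signals $z^\top x$, where $x$ is the state of some FOM and $z\in\mathbb R^n$. Direct sums of FOMs show that $\mathcal D$ is a linear space. They also show that every $\xi\in\mathcal D^r$ with $P\succ0$ has the form $Z^\top x$ with $Z$ of full column rank. Such a $\xi$ is the reduced data for $W=Z$ and $V=Z(Z^\top Z)^{-1}$.

Elements of $\mathcal D$ lie in $H^1$ and vanish at $t=0$. Thus $\langle\dot f,g\rangle=-\langle f,\dot g\rangle$ on $\mathcal D$, the matrix $\Omega$ is skew-symmetric, and
$$S:=\operatorname{sym}(\tilde AP)=-\operatorname{sym}(LG^\top). \tag{4}$$

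Let $\mathcal K$ be the closure of $\mathcal D$ in $\mathcal L$. For $f=c^\top u\ne0$ and $p>0$, define $f_p\in\mathcal D$ by
$$\dot f_p=p(f-f_p),\qquad f_p(0)=0. \tag{5}$$
Since $\hat f_p=p\hat f/(s+p)$, these signals are linearly independent and converge to $f$ as $p\to\infty$. Hence $\mathcal K$ has infinite dimension and contains the components of $u$.

#### 3.1.1. The Drift of an Input

By (4), the symmetric part is governed by the correlation of $\dot\xi$ with $u$. The next definition moves the derivative to $u$.

**Definition 3.1.** A signal $b\in\mathcal K^m$ is the *drift* of $u$ if
$$\langle\dot f,u\rangle=-\langle f,b\rangle\qquad\text{for all }f\in\mathcal D .$$
If it exists, it is unique, and we set
$$F=\langle b,u\rangle,\qquad v=b-Fu,\qquad \Sigma=-(F+F^\top).$$
The input is *regular* if it has a drift and $c^\top v=0$ for all $c\in\ker\Sigma$.

If $u$ has a drift, then $\langle v,u\rangle=0$ and $L=-GF^\top-\langle\eta,v\rangle$. Equation (4) becomes
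$$2S=-G\Sigma G^\top+\langle\eta,v\rangle G^\top+G\langle v,\eta\rangle. \tag{6}$$

**Lemma 3.2.** *If $u$ has a drift, then $\Sigma\succeq0$. If $u$ is regular, then also $\Sigma\ne0$.*

*Proof.* With $f=c^\top u$ and $f_p$ from (5),
$$-\langle f_p,c^\top b\rangle=\langle\dot f_p,f\rangle=\langle\dot f_p,f-f_p\rangle=p\|f-f_p\|^2\ge0 .$$
The left side tends to $\frac12c^\top\Sigma c$ as $p\to\infty$.

If $u$ is regular and $\Sigma=0$, then $v=0$. By (6), every inferred model of order one has $\tilde A=0$. But some $f_p$ lies outside the span of the components of $u$, and $\xi=f_p$ gives $\tilde A=-p$. ∎

For a regular input, put $\bar v=(\Sigma^{1/2})^\dagger v$, so that $v=\Sigma^{1/2}\bar v$. Let
$$\nu_1\ge\dots\ge\nu_m\ge0\quad\text{be the eigenvalues of }\tfrac12\langle\bar v,\bar v\rangle,$$
and set $\nu_j=0$ for $j>m$. Completing the square in (6) gives
$$2S=KK^\top-MM^\top,\qquad K=\langle\eta,\bar v\rangle,\qquad M=G\Sigma^{1/2}-K. \tag{7}$$

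#### 3.1.2. Characterization of the Attainable Poles

We first show that the input does not restrict the skew-symmetric part of $\tilde AP$. The mechanism is familiar from rough path theory [5]: small, fast loops can enclose a fixed area.

**Lemma 3.3.** *Let $\lambda$ be a pole configuration. Suppose that along some sequence in $\mathcal D^r$ we have $P\to I$ and $S\to S_0$, where $S_0$ has diagonal $\operatorname{Re}\lambda$. Then $\lambda$ is attainable.*

*Proof.* *Step 1.* We construct $\phi_k,\psi_k\in\mathcal D$ such that
$$\phi_k,\psi_k\to0\ \text{in }\mathcal L,\qquad \langle\dot\phi_k,u\rangle,\ \langle\dot\psi_k,u\rangle\to0,\qquad \langle\dot\psi_k,\phi_k\rangle\to1. \tag{8}$$
The boundary values of a nonzero $\mathcal H_2$ function are nonzero almost everywhere. Hence almost every $\omega>0$ is a Lebesgue point of $|\hat u_1(i\,\cdot)|^2$ with positive value, and at such a point
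$$\int_{\mathbb R}\frac{|\hat u_1(i\theta)|^2}{(\theta-\omega)^2}\,d\theta=\infty .$$
Fix such an $\omega$. For $\varepsilon>0$, let $z=\phi+i\psi$ solve
$$\dot z=(i\omega-\varepsilon)z+\kappa u_1,\qquad z(0)=0,$$
with $\kappa>0$ chosen so that $\|\phi\|^2+\|\psi\|^2=1$. Then $\phi,\psi\in\mathcal D$.

As $\varepsilon\to0$, Plancherel's theorem and monotone convergence give $\kappa\to0$. Since $z$ has unit norm and $|z(t)|\le\kappa\sqrt t$, it converges weakly to zero, and so does $\dot z$. Moreover,
$$2\langle\dot\psi,\phi\rangle=\operatorname{Im}\int_0^\infty\dot zz^*\,dt=\omega+O(\kappa).$$
Multiply $z$ by $\sqrt{2/\omega}$ and let $\omega\to\infty$, choosing $\varepsilon$ small enough for each $\omega$. This gives (8).

*Step 2.* Let $\mathcal A$ be the closure of the set of inferred matrices with $P=I$. Take $\xi$ with $P=I$, indices $i\ne j$, and $\tau\in\mathbb R$. Add $\tau\psi_k$ to $\xi_i$ and $\phi_k$ to $\xi_j$.

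By (8), the matrices $P,G,L$ converge to their original values. The mixed terms in $\Omega$ tend to zero, because the derivative can be moved to $\xi$. Hence $\Omega$ converges to $\Omega+\tau(e_ie_j^\top-e_je_i^\top)$. Multiplying the perturbed data by $P^{-1/2}$ restores $P=I$ and does not change these limits. By (3), $\mathcal A$ is therefore invariant under the addition of skew-symmetric matrices.

*Step 3.* The inferred matrix of $P^{-1/2}\xi$ has symmetric part $P^{-1/2}SP^{-1/2}$. The hypothesis and Step 2 thus give $S_0+\Omega_0\in\mathcal A$ for every skew-symmetric $\Omega_0$.

We finish with a real version of the classical converse of (M1). Partition the indices into one block for each real pole and one for each nonreal pair. Choose $\Omega_0$ to cancel the blocks of $S_0$ below the diagonal. The diagonal block belonging to a pair $\alpha\pm i\beta$ is
$$\begin{bmatrix}\alpha&\sigma+\tau\\ \sigma-\tau&\alpha\end{bmatrix},$$
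where $\sigma$ is given and $\tau$ is free. For $\tau^2=\sigma^2+\beta^2$, its eigenvalues are $\alpha\pm i\beta$. So $S_0+\Omega_0$ has spectrum $\lambda$. ∎

**Theorem 3.4 (Attainable poles).** *Let $u\in\mathcal L^m$ and $r\ge1$.*

1. *If $u$ is regular, a pole configuration $\lambda$ is attainable if and only if*
$$\sum_{j=1}^k\operatorname{Re}\lambda_j\le\sum_{j=1}^k\nu_j\qquad\text{for }k=1,\dots,r. \tag{9}$$
2. *If $u$ is not regular, every pole configuration is attainable.*

*Proof.* *Necessity of (9).* We may assume $P=I$. Bessel's inequality gives $K^\top K\preceq\langle\bar v,\bar v\rangle$, and (7) gives $\operatorname{sym}\tilde A\preceq\frac12KK^\top$. Hence the $j$th largest eigenvalue of $\operatorname{sym}\tilde A$ is at most $\nu_j$. Now (M1) yields (9), which is preserved under limits.

For the other statements, let $\mathcal K_0$ be the orthogonal complement of the components of $u$ in $\mathcal K$. Given $\eta\in\mathcal K_0^r$ with orthonormal components and any $G\in\mathbb R^{r\times m}$, we can approximate $\eta+Gu$ by elements of $\mathcal D^r$. Along this sequence $P\to I$. If $u$ has a drift, then $S$ converges to the value given by (6). By Lemma 3.3, it then suffices to choose $\eta$ and $G$ so that this value has diagonal $\operatorname{Re}\lambda$.

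*Sufficiency of (9).* The operator $f\mapsto\frac12\langle f,\bar v\rangle\bar v$ on $\mathcal K_0$ is self-adjoint. Its nonzero eigenvalues are the nonzero $\nu_j$, and its kernel has infinite dimension. Taking orthonormal eigenvectors as the components of $\eta$ gives $\frac12KK^\top=\operatorname{diag}(\nu_1,\dots,\nu_r)$.

By (M2), we can replace $\eta$ by $O\eta$ so that the diagonal entries $\mu_j$ of $\frac12KK^\top$ satisfy $\mu_j\ge\operatorname{Re}\lambda_j$. By Lemma 3.2, there is a unit vector $c$ in the range of $\Sigma$. Set
$$h_j=\sqrt{2(\mu_j-\operatorname{Re}\lambda_j)},\qquad G=(K+hc^\top)(\Sigma^{1/2})^\dagger .$$
The rows of $K$ lie in the range of $\Sigma$, so $M=hc^\top$ in (7). Thus $S$ has diagonal $\operatorname{Re}\lambda$.

*Irregular inputs with a drift.* Take $c\in\ker\Sigma$ with $c^\top v\ne0$. Since $c^\top v\in\mathcal K_0$, there is an orthonormal $\eta\in\mathcal K_0^r$ with $\langle\eta_j,c^\top v\rangle\ne0$ for all $j$. For $G=hc^\top$, equation (6) gives $S_{jj}=h_j\langle\eta_j,c^\top v\rangle$. These numbers are arbitrary.

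*Inputs without a drift.* By the Riesz representation theorem, $f\mapsto\langle\dot f,u\rangle$ is unbounded on $\mathcal D$. Hence there are $f_k\in\mathcal D$ and a unit vector $c$ with $f_k\to0$ and $\langle\dot f_k,u\rangle\to c^\top$. Approximating $\eta+(1,\dots,1)^\top c^\top u$ and normalizing, we find $\xi\in\mathcal D^r$ such that $P=I$ and no entry of $Gc$ vanishes.

Let $h\in\mathbb R^r$. Along $\xi+hf_k$, the matrices $P$ and $G$ converge to their values at $\xi$, while $L$ converges to $L+hc^\top$. By (4), the limit of $S$ has diagonal entries $S_{jj}-h_j(Gc)_j$. These are again arbitrary, and Lemma 3.3 applies. ∎

For a regular input, the worst-case spectral abscissa is therefore $\nu_1$ at every reduced order. We also consider
$$\delta(u)=\sup\sum_{\operatorname{Re}\lambda_j>0}\lambda_j ,$$
the supremum of the sum of the unstable inferred poles over all FOMs, orders, and bases. Theorem 3.4 gives
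$$\delta(u)=\begin{cases}\nu_1+\dots+\nu_m=\frac12\|\bar v\|^2&\text{if }u\text{ is regular},\\ \infty&\text{otherwise.}\end{cases} \tag{10}$$

#### 3.1.3. Stability-guaranteeing Inputs

Let $\rho(\tau)=\int_0^\infty u(t+\tau)u(t)^\top dt$ be the autocorrelation of $u$. We call $u$ a *Markov input* if there is a matrix $F$ with $\rho(\tau)=e^{F\tau}$ for all $\tau\ge0$. The name refers to Doob's description of stationary Gaussian Markov processes [3].

**Corollary 3.5.** *Fix $r\ge1$. Every inferred matrix of order $r$ is stable if and only if $u$ is a Markov input. In that case,*
$$\tilde AP+P\tilde A^\top=-G\Sigma G^\top\preceq0. \tag{11}$$

*Proof.* If all inferred matrices are stable, Theorem 3.4 shows that $u$ is regular with $\nu_1=0$. Thus $v=0$, and the drift is $Fu$. Conversely, a drift of this form gives (11) by (6) and Lemma 3.2, and hence stability.

By definition, $Fu$ is the drift exactly when every FOM satisfies
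$$A\langle x,u\rangle+B=-\langle x,u\rangle F^\top,\qquad\text{where}\quad\langle x,u\rangle=\int_0^\infty e^{A\tau}B\rho(\tau)^\top d\tau .$$
If $\rho(\tau)=e^{F\tau}$, this follows by integrating the derivative of $e^{A\tau}Be^{F^\top\tau}$. Conversely, the choice $A=-pI$, $B=I$ gives $(pI-F)\hat\rho(p)=I$ for all $p>0$. Since $\rho$ is bounded and continuous, $\rho(\tau)=e^{F\tau}$. ∎

**Remark 3.6.** By (11), the data supply an energy matrix for the inferred system matrix, namely $P^{-1}$. For $m=1$ we have $F=-a<0$, $L=aG$, and $\tilde B=(aI-\tilde A)G$. A left eigenvector for an imaginary eigenvalue annihilates $G$ by (11), and hence also $\tilde B$. The inferred transfer function therefore has all its poles in the open left half-plane.

#### 3.1.4. A Spectral Formula for the Worst Case

Let $\Phi(\omega)=\hat u(i\omega)\hat u(i\omega)^*$ be the spectrum of the input. We compare it with the Markov spectra
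$$\Psi(\omega)=(i\omega I-F_0)^{-1}\Sigma_0(i\omega I-F_0)^{-*},\qquad F_0\text{ Hurwitz},\quad\Sigma_0\succ0, \tag{12}$$
with real $F_0$ and $\Sigma_0$. For $m=1$, these are the functions $\Sigma_0/(\omega^2+a^2)$. The comparison uses the Itakura–Saito distance [8],
$$d_{\rm IS}(\Phi,\Psi)=\frac1{4\pi}\int_{\mathbb R}\Big(\operatorname{tr}(\Psi^{-1}\Phi)-m-\log\det(\Psi^{-1}\Phi)\Big)\,d\omega .$$

Suppose that $\Phi$ is nonsingular almost everywhere, which is automatic for $m=1$. The inner–outer factorization of $\hat u$ [18] provides a minimum-phase signal $w\in L^2((0,\infty);\mathbb R^{m\times m})$ with three properties:

- $\hat w\hat w^*=\Phi$ on the imaginary axis;
- the delays of the rows of $w$ span a dense subspace of $L^2((0,\infty);\mathbb R^{1\times m})$;
- $\det\hat w$ is outer, so $\log|\det\hat w|$ is the Poisson integral of its boundary values.

We also use Smirnov's theorem [18]: if $g/(s+1)\in\mathcal H_2$ and $g$ has square-integrable boundary values, then $g\in\mathcal H_2$.

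**Theorem 3.7 (Worst-case instability).** *If $\Phi$ is nonsingular almost everywhere, then*
$$\delta(u)=\inf_\Psi d_{\rm IS}(\Phi,\Psi),$$
*where $\Psi$ ranges over (12). Both sides are finite exactly when $w\in H^1$ and $w(0)$ is invertible. In that case they equal*
$$\tfrac12\min_{F_0}\big\|w(0)^{-1}(\dot w-F_0w)\big\|^2. \tag{13}$$

*Proof.* By Plancherel's theorem, the matrices in (3) depend on $u$ only through $\Phi$. We may therefore take $u=w$ and $q=m$.

*Step 1: the value of $\delta$.* If $g\perp\mathcal D$, then the bounded continuous function $\tau\mapsto\langle w(\cdot-\tau),g\rangle$ has vanishing Laplace transform. Thus $g=0$, and $\mathcal K=\mathcal L$.

The operator $(1+\frac d{dt})^{-1}$ is an isomorphism from $\mathcal L$ onto $\{f\in H^1:f(0)=0\}$, and it maps $\mathcal D$ into itself. So $\mathcal D$ is dense in the latter space as well. It follows that $w$ has a drift exactly when $w\in H^1$. In that case $b=\dot w$ and $\Sigma=w(0)w(0)^\top$.

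If $c^\top w(0)=0$ and $c^\top v=0$, then $c^\top(sI-F)\hat w(s)=0$ for all $s$ in the right half-plane, which forces $c=0$. Hence $w$ is regular exactly when $w\in H^1$ and $w(0)$ is invertible. Since $\langle v,w\rangle=0$, the minimum in (13) is attained at $F_0=F$, and (13) agrees with (10). This minimizer is Hurwitz because $F+F^\top=-\Sigma\prec0$.

*Step 2: the value of $d_{\rm IS}$.* This step is a sum rule of Szegő–Krein type (cf. [2]), which we prove in the form needed. Put
$$\Theta(s)=\Sigma_0^{-1/2}(sI-F_0)\hat w(s),\qquad \ell(M)=\|M\|_F^2-m-\log|\det M|^2\ge0 .$$
The integrand of $d_{\rm IS}$ is $\ell(\Theta(i\omega))$.

We have $\Theta/(s+1)\in\mathcal H_2$, and $\det\Theta$ is outer. Hence both $\Theta$ and $\log|\det\Theta|$ are Poisson integrals of their boundary values. Evaluate them at $s=\kappa>0$, and write $k_\kappa(\omega)=\kappa^2/(\kappa^2+\omega^2)$, which has integral $\pi\kappa$. We obtain
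$$\int k_\kappa\,\ell(\Theta)\,d\omega=\int k_\kappa\,\|\Theta-\Theta(\kappa)\|_F^2\,d\omega+\pi\kappa\,\ell(\Theta(\kappa)). \tag{14}$$
As $\kappa\to\infty$, the left side increases to $4\pi d_{\rm IS}(\Phi,\Psi)$.

Suppose this limit is finite. Then $\ell(\Theta(\kappa))\to0$, so the singular values of the real matrices $\Theta(\kappa)$ tend to one. A subsequence converges to an orthogonal matrix $O$. By Fatou's lemma in (14) and Smirnov's theorem, $\Theta-O\in\mathcal H_2$. Thus $s\hat w-\Sigma_0^{1/2}O\in\mathcal H_2$, which means that $w\in H^1$ and $w(0)=\Sigma_0^{1/2}O$. So $w$ is regular and $\Sigma_0=\Sigma$.

Conversely, let $w$ be regular and $\Sigma_0=\Sigma$. Then $O=\Sigma^{-1/2}w(0)$ is orthogonal, and $\Theta-O$ is the Laplace transform of the $L^2$ signal $\Sigma^{-1/2}(\dot w-F_0w)$. In particular, $\Theta(\kappa)-O=o(\kappa^{-1/2})$. Since $\ell$ vanishes to second order at $O$, the last term of (14) tends to zero. The other term on the right equals
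$$\int k_\kappa\|\Theta-O\|_F^2\,d\omega-\pi\kappa\|\Theta(\kappa)-O\|_F^2 .$$
Letting $\kappa\to\infty$ and using Plancherel's theorem gives
$$d_{\rm IS}(\Phi,\Psi)=\tfrac12\|\Sigma^{-1/2}(\dot w-F_0w)\|^2=\tfrac12\|w(0)^{-1}(\dot w-F_0w)\|^2 .$$
Together with Step 1, this proves the theorem. ∎

### 3.2. Attainable Poles for Port-Hamiltonian Systems

We now ask what the test basis $W=QV$ adds. The answer depends on the inner product used for the POD.

#### 3.2.1. Euclidean POD

**Proposition 3.8.** *Let $T=\infty$ and fix $u$. The set of attainable configurations does not change under either of the following restrictions:*

1. *$V$ is a POD basis and $W=V$;*
2. *the FOM is a pH system, $V$ is a POD basis, and $W=QV$.*

*This remains true if the ratio of the discarded to the retained singular values of the data must lie below a prescribed positive tolerance.*

*Proof.* Let $\xi=Z^\top x$ with $P\succ0$. The inferred matrix depends continuously on $(A,B)$, so we may perturb this pair.

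First make the eigenvalues of $A$ simple, and choose $b_0$ such that $(A,b_0)$ is controllable. The determinant of $\langle x,x\rangle$ is a polynomial in $B$. It is nonzero at $B=b_0e_1^\top$, because $z^\top(sI-A)^{-1}b_0\hat u_1(s)\equiv0$ implies $z=0$. After a small perturbation of $B$ and a change of coordinates, we may thus assume $\langle x,x\rangle=I$.

Let $Q\succ0$ solve $A^\top Q+QA=-I$. Let $V$ be an orthonormal basis of the range of $Z$ in case 1, and of the range of $Q^{-1}Z$ in case 2. For $0<\varepsilon<1$, pass to the state $x'=Mx$ with
$$M=VV^\top+\varepsilon(I-VV^\top).$$
Then $\langle x',x'\rangle=M^2$. So $V$ is a POD basis, with retained singular values $1$ and discarded singular values $\varepsilon$. The new energy matrix is $Q'=M^{-1}QM^{-1}$, and
$$V^\top x'=V^\top x,\qquad (Q'V)^\top x'=(QV)^\top x .$$
In each case the reduced data are an invertible transformation of $Z^\top x$. ∎

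This is a worst-case statement, and the realizations used may be poorly conditioned. It is consistent with the experiments in [16], but it shows that their success cannot follow from pH structure and a small truncation error alone.

#### 3.2.2. Energy POD

**Theorem 3.9 (Nonnegative coefficients).** *Let $m=1$ and $0<T\le\infty$. Suppose that $Q\succ0$ satisfies (2), that $V$ is an energy POD basis, and that $W=QV$. Then, for every input, $\det(sI-\tilde A)$ is a convex combination of characteristic polynomials of stable matrices. In particular:*

1. *its coefficients are nonnegative;*
2. *no inferred pole $\lambda\ne0$ satisfies $|\arg\lambda|<\pi/r$;*
3. *$\tilde A$ is stable if $r\le2$.*

*Proof.* Choose coordinates in which $Q=I$ and $\langle x,x\rangle=\operatorname{diag}(p_1,\dots,p_n)$ with decreasing entries. We may take $\xi_i=x_i/\sqrt{p_i}$ for $i\le r$. These are orthonormal eigenvectors, with eigenvalues $p_i$, of the self-adjoint finite-rank operator
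$$\mathcal Cf=\langle f,x\rangle x\qquad\text{on }\mathcal L .$$
By (1) and (2),
$$\Big\langle\frac d{dt}\mathcal Cf,f\Big\rangle=\langle f,x\rangle A\langle x,f\rangle\le0\qquad\text{whenever }\langle f,u\rangle=0. \tag{15}$$

Put $c=\langle\xi,u\rangle$ and $g=u-c^\top\xi$. The rank condition gives $g\neq0$. Regression on the orthogonal system $(\xi,g)$ yields
$$\tilde A=\Omega-\frac{\langle\dot\xi,g\rangle}{\|g\|^2}\,c^\top. \tag{16}$$
Write $g=\sum_jg_j$ as a finite sum of eigenvectors of $\mathcal C$ with distinct eigenvalues $\theta_j$. Since $g$ is orthogonal to the components of $\xi$, we have $0\le\theta_j<p_r$. Then
$$\tilde A=\sum_j\alpha_jA_j,\qquad \alpha_j=\frac{\|g_j\|^2}{\|g\|^2},\qquad A_j=\Omega-\frac{\langle\dot\xi,g_j\rangle}{\|g_j\|^2}\,c^\top .$$
The $\alpha_j$ sum to one, and $d\mapsto\det(sI-\Omega+dc^\top)$ is affine on $\mathbb R^r$. Hence
$$\det(sI-\tilde A)=\sum_j\alpha_j\det(sI-A_j).$$

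We show that each $A_j$ is stable. Let $\Delta_j=\operatorname{diag}(p_1-\theta_j,\dots,p_r-\theta_j)\succ0$. For $z\in\mathbb R^r$, the signal
$$f=z^\top\xi-\frac{c^\top z}{\|g_j\|^2}\,g_j$$
satisfies
$$\langle f,u\rangle=0,\qquad \langle\dot\xi,f\rangle=A_jz,\qquad \mathcal Cf=z^\top\Delta_j\xi+\theta_jf .$$
If $\theta_j=0$, then (15) gives $z^\top\Delta_jA_jz\le0$. If $\theta_j>0$, then $f$ is a linear combination of the components of $x$. Since $x(0)=0$, we have $\langle\dot f,f\rangle=\frac12|f(T)|^2\ge0$, where $f(\infty)=0$. Now (15) gives
$$z^\top\Delta_jA_jz\le-\theta_j\langle\dot f,f\rangle\le0 .$$
Thus $A_j$ is stable.

A real monic polynomial with all roots in the closed left half-plane has nonnegative coefficients, which proves statement 1. A monic polynomial of degree $r$ with nonnegative coefficients is positive for $\lambda>0$, and its imaginary part is positive for $0<\arg\lambda<\pi/r$. This proves statement 2.

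For $r\le2$, all poles therefore lie in the closed left half-plane, and only a double pole at zero could violate stability. In that case every $A_j$ has characteristic polynomial $s^2$. Being stable, every $A_j$ is zero, and so is $\tilde A$. ∎

**Remark 3.10.** The proof uses only the equation $\dot x=Ax+Bu$ and the inequality $\langle\dot f,f\rangle\ge0$ for linear combinations $f$ of states. It therefore applies exactly to finite data from the implicit midpoint rule started at rest, provided every step is used, the snapshots are midpoint averages, and the derivatives are difference quotients. The sum corresponding to $\langle\dot f,f\rangle$ then telescopes.

The matrices $A_j$ have different Lyapunov matrices $\Delta_j$, so their average need not be stable. The next theorem shows that statement 1 cannot be improved.

**Theorem 3.11 (Sharpness).** *Every monic polynomial of degree $r$ with nonnegative coefficients is a limit of inferred characteristic polynomials in the setting of Theorem 3.9. One may take $n=2r$, $Q=I$, $A+A^\top\prec0$, and a single trajectory, with either finite or infinite records. In particular, unstable models occur for every $r\ge3$, and the angle $\pi/r$ is optimal.*

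*Proof.* *Step 1: a family of systems.* We realize prescribed second moments by a long sum of sinusoids, an idea related to [6]. Let $p_1>\dots>p_{n+1}=0$ and $\beta_1,\dots,\beta_{n+1}>0$. Let $\bar c\in\mathbb R^{n+1}$ be a unit vector with positive entries. Define a skew-symmetric matrix $\Gamma$ by
$$\Gamma_{ij}=\bar c_i\bar c_j\,\frac{\beta_i+\beta_j}{p_i-p_j}\qquad(i\ne j).$$
Put $E=[\operatorname{diag}(\sqrt{p_1},\dots,\sqrt{p_n})\ \ 0]$. The rows of $E$ together with $\bar c^\top$ are linearly independent, so
$$E\Gamma=AE+B\bar c^\top$$
defines $A$ and $B$. For $z\ne0$ with $\bar c^\top z=0$,
$$(Ez)^\top A(Ez)=\sum_{i,j}p_i\Gamma_{ij}z_iz_j=\frac12\sum_{i\ne j}(\beta_i+\beta_j)\,\bar c_iz_i\,\bar c_jz_j=-\sum_i\beta_i\bar c_i^2z_i^2<0 .$$
Since $E$ maps $\bar c^\perp$ onto $\mathbb R^n$, we get $A+A^\top\prec0$.

This inequality survives small skew-symmetric perturbations of $\Gamma$. As we are only interested in limits, we may assume in the rest of this step that $\Gamma$ has simple eigenvalues. Let $\zeta_0$ be the sum of the vectors in an orthonormal eigenbasis that is closed under conjugation. Then $\zeta(t)=e^{\Gamma t}\zeta_0$ is real and
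$$\frac1{T_0}\int_0^{T_0}\zeta\zeta^\top dt\to I\qquad(T_0\to\infty).$$

Apply the input $\bar c^\top\zeta$ on $(0,T_0)$ and zero afterwards, and let $T=T_0$ or $T=\infty$. The state is $E\zeta(t)-e^{At}E\zeta_0$ up to time $T_0$, and then it decays exponentially. The initial transient and the final decay have $H^1$ norms bounded independently of $T_0$. So they do not affect the limits of the Gram matrices divided by $T_0$.

In particular, $\langle x,x\rangle/T_0\to\operatorname{diag}(p_1,\dots,p_n)$, and the POD basis can be chosen to converge to $e_1,\dots,e_r$. Split $\bar c=(c,c')$ with $c\in\mathbb R^r$, and partition $\Gamma$ accordingly. By (16), the inferred matrices converge to
$$\Gamma_{\rm I}-\frac{\Gamma_{\rm II}\,c'}{|c'|^2}\,c^\top,\qquad\text{where }[\Gamma_{\rm I}\ \ \Gamma_{\rm II}]\text{ consists of the first }r\text{ rows of }\Gamma. \tag{17}$$

*Step 2: separation of scales.* Only differences of the $p_i$ enter $\Gamma$. We may therefore use any distinct numbers whose $r$ largest belong to the retained indices, and then shift and relabel them. Fix $k_1,\dots,k_r>0$, $t_1,\dots,t_r>0$, and $c\in\mathbb R^r$ with positive entries and $\lvert c\rvert<1$. Write $\sigma=1-\lvert c\rvert^2$. For $n=2r$ and small $\varepsilon>0$, choose:

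| index | $p$ | $\beta$ | entry of $\bar c$ |
|---|---|---|---|
| retained, $i=1,\dots,r$ | $\varepsilon^{2i}$ | $k_i\varepsilon^{2i}$ | $c_i$ |
| discarded, $l=1,\dots,r$ | $-\varepsilon^{2l-1}$ | $t_l\varepsilon^{2l-2}$ | $\sqrt{\varepsilon\sigma}$ |
| last | $-1$ | $\varepsilon$ | $\sqrt{(1-r\varepsilon)\sigma}$ |

As $\varepsilon\to0$, the block $\Gamma_{\rm I}$ converges to the skew-symmetric matrix $\Omega_*$ with entries $k_ic_ic_j$ for $i<j$. The $i$th entry of $\Gamma_{\rm II}c'/|c'|^2$ is
$$c_i\sum_{l=1}^r\frac{k_i\varepsilon^{2i+1}+t_l\varepsilon^{2l-1}}{\varepsilon^{2i}+\varepsilon^{2l-1}}+O(\varepsilon)\ \longrightarrow\ c_i\sum_{l\le i}t_l .$$
Let $c^{(l)}$ denote $c$ with its first $l-1$ entries set to zero. Then (17) converges to
$$A_*=\Omega_*-\sum_{l=1}^rt_l\,c^{(l)}c^\top .$$

*Step 3: the characteristic polynomial.* We have
$$\det(sI-A_*)=\det(sI-\Omega_*)+\sum_{l=1}^rt_l\,\chi_l(s),\qquad \chi_l(s)=\det\begin{bmatrix}sI-\Omega_*&c^{(l)}\\-c^\top&0\end{bmatrix}.$$
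For each $i<l$, subtract $k_ic_i$ times the last row from row $i$. This clears row $i$ to the right of the diagonal. Therefore
$$\chi_l(s)=\prod_{i<l}(s+k_ic_i^2)\ \cdot\ c_{[l]}^\top\operatorname{adj}(sI-\Omega_{[l]})\,c_{[l]},$$
where $c_{[l]}$ and $\Omega_{[l]}$ are the restrictions of $c$ and $\Omega_*$ to the indices $l,\dots,r$.

Given $a_1,\dots,a_r>0$ and a small $\gamma>0$, take
$$c_i=\gamma^{2i},\qquad k_i=\frac1{\gamma c_i^2},\qquad t_l=\frac{a_l\gamma^{l-1}}{|c_{[l]}|^2}.$$
The entries of $\Omega_*$ above the diagonal are $c_j/(\gamma c_i)\le\gamma$. Coefficientwise, we obtain
$$\det(sI-\Omega_*)=s^r+O(\gamma),\qquad t_l\chi_l(s)=a_l(1+\gamma s)^{l-1}\big(s^{r-l}+O(\gamma)\big).$$
Thus $\det(sI-A_*)\to s^r+a_1s^{r-1}+\dots+a_r$ as $\gamma\to0$. Zero coefficients follow by a further limit. The last two claims follow from $s^r+1$, which has the roots $e^{\pm i\pi/r}$. ∎

## 4. Examples

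All examples are evaluated in closed form, with $T=\infty$.

### 4.1. Smooth Sweeps and Laguerre Sweeps

Let $u\in H^1$. Integration by parts shows that the drift is the projection of $\dot u$ onto $\mathcal K^m$. Hence $F=\langle\dot u,u\rangle$ and $\Sigma=u(0)u(0)^\top$.

If $u(0)=0$, the input is not regular by Lemma 3.2. This covers every sine sweep that begins and ends at a zero crossing, and every sweep that is smoothly faded in and out. By Theorem 3.4 and Proposition 3.8, such an input permits *every* pole configuration, even for pH systems with a POD basis and $W=QV$.

In contrast, let $\mathrm L_k$ be the $k$th Laguerre polynomial and $a>0$, and consider
$$u(t)=\sqrt{2a}\,e^{-at}\,\mathrm L_k(2at),\qquad \hat u(s)=\frac{\sqrt{2a}}{s+a}\Big(\frac{s-a}{s+a}\Big)^k .$$
For large $k$, this signal sweeps from high to low frequencies. Its spectrum is $2a/(\omega^2+a^2)$, so $\rho(\tau)=e^{-a\tau}$. By Corollary 3.5, every model inferred from it is stable. For $m$ inputs, one can apply this signal to each channel in a separate trajectory, which gives $\rho(\tau)=e^{-a\tau}I_m$.

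### 4.2. Inputs of Finite Duration

An input with compact support has a compactly supported autocorrelation, so it is never a Markov input. Its worst case can nevertheless be very small.

Let $m=q=1$ and $u\in H^1$ with $u(0)\ne0$. The description of the drift in Section 4.1 and (10) give
$$\delta(u)\le\frac{\|\dot u+au\|^2}{2u(0)^2}\qquad\text{for every }a>0 .$$
Take $u$ proportional to $\sinh(a(T_0-t))$ on $(0,T_0)$ and zero afterwards. Up to the same factor, $\dot u+au=-ae^{-a(T_0-t)}$ on $(0,T_0)$. Hence
$$0<\delta(u)\le\frac a{e^{2aT_0}-1}.$$
The unstable poles are thus exponentially small in real part as the pulse lengthens, uniformly over all FOMs, orders, and bases.

### 4.3. Energy POD with Two Inputs

Theorem 3.9 does not extend to $m=2$. Let $Q=B=I_2$ and
$$A=\begin{bmatrix}0&1/4\\-1/4&-1\end{bmatrix},\qquad x(t)=\begin{bmatrix}2\sin t\\ \cos t-1\end{bmatrix}\quad(0\le t\le2\pi),$$
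with $x=0$ afterwards and $u=\dot x-Ax$. The matrix $A$ is Hurwitz and satisfies (2). Since $\langle x,x\rangle=\operatorname{diag}(4\pi,3\pi)$, the energy POD of order one retains $\xi=x_1$.

We have $u_1=\dot x_1-\frac14x_2$ and $u_2=x_2-\frac14x_1$. The signals $x_1,u_1,u_2$ are linearly independent, and
$$\dot x_1=\tfrac1{16}x_1+u_1+\tfrac14u_2 .$$
The regression has zero residual and returns the positive real pole $1/16$.

## 5. Conclusions

For a fixed training input, the poles that Petrov–Galerkin OpInf can produce from stable linear systems are either unrestricted or described exactly by the inequalities (9). Markov inputs are the only ones that guarantee stability. For full-rank spectra, the worst-case sum of the unstable poles is the Itakura–Saito distance from the Markov spectra.

The test basis $W=QV$ leaves this worst case unchanged under Euclidean POD. With energy POD and one input, it excludes positive real poles at every order and all instability up to order two. Oscillatory instability is possible from order three on.

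All results assume exact data and a zero initial state. Those of Section 3.1 also assume a complete record. For a fixed FOM and fixed bases, the inferred matrix from a truncated record converges to the one studied here, but we do not claim that this convergence is uniform. For energy POD, the attainable poles for one prescribed input, and for several input channels, remain open.
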